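\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\rprod}{\mathop{\overrightarrow{\prod}}}
\newcommand{\lprod}{\mathop{\overleftarrow{\prod}}}

\title{Wick-like ordering of cascaded systems and Hardy-Schatten norms
through Cholesky-type refactorisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the positive integer powers of the output spectral density of a strictly proper finite-dimensional linear system with a Hurwitz dynamics matrix. Vladimirov and Petersen factorised these powers by a Wick-like ordering of cascaded systems, and thereby expressed the even-order Hardy-Schatten norms through algebraic Lyapunov equations. Their proof is a nested induction which moves the noncommuting factors one at a time and assumes an infinite sequence of controllability conditions. We give a short proof by showing that their recurrence is a state-space form of a Cholesky-type iteration, in which a spectral density is factorised and the two factors are interchanged. Given the first step of this iteration, all the powers are factorised by associativity alone. When the inverse Gramians in the recurrence are read as pseudoinverses, the same argument proves the factorisation and the norm formula without any controllability assumption. A minimal second-order system shows that this extension is strict.
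\end{abstract}

\section{Introduction}

A stable linear system with a transfer function $F$, driven by a standard Wiener process, has a stationary Gaussian output with the spectral density $S=FF^\sim$, where $F^\sim$ is the conjugate system. Integration of $\Tr(S^k)$ over the frequency gives the $2k$th power of the Hardy-Schatten norm $\|F\|_{2k}$. These norms start from the $\cH_2$-norm of linear quadratic Gaussian control, determine the growth rates of the output energy cumulants \cite{VP_2010}, and are the building blocks of the covariance-analytic costs introduced by Vladimirov and Petersen in \cite{VP_2024}.

The main result of \cite{VP_2024} is an explicit factorisation $S^k=G_k^\sim G_k$, where the stable systems $G_k$ are read off a single cascade whose matrices come from a sequence of algebraic Lyapunov equations (ALEs). This is \cite[Theorem 4]{VP_2024}, and its consequence \cite[Theorem 5]{VP_2024} is a state-space formula for $\|F\|_{2k}$.\footnote{All numbering in, and comparisons with, \cite{VP_2024} refer to its arXiv version of April 2022.} The difficulty is that the stable and antistable factors in $S^k=FF^\sim\cdots FF^\sim$ alternate and do not commute. The proof in \cite{VP_2024} follows that of \cite[Theorem 1]{VP_2022} and sorts them by transposing adjacent factors, in analogy with the Wick ordering; this ordering is also used in \cite[Section 7]{VP_2025}. Each transposition changes the constant matrices between the factors, so the partially sorted products have to be tracked by an induction within an induction. Every Gramian along the way is assumed to be nonsingular. We are not aware of another proof.

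The purpose of the present paper is to prove both theorems without sorting. We cut the cascade into systems $F_1,F_2,\ldots$, each with the same dynamics matrix as $F_0:=F$, in such a way that
\begin{equation}
\label{intro}
    F_jF_j^\sim=F_{j+1}^\sim F_{j+1},
    \qquad j\geqslant 0.
\end{equation}
All these relations are one identity, applied to different systems. The regrouping $(XY)^r=X(YX)^{r-1}Y$ then strips one factor from each end of a power of $F_jF_j^\sim$ and leaves a lower power of $F_{j+1}F_{j+1}^\sim$ in the middle. This gives $G_k=F_k\cdots F_1$. With pseudoinverses in place of inverses, the argument needs no assumption on the state-space matrices other than the Hurwitz property.

The two ingredients are known. For constant matrices, (\ref{intro}) is the Cholesky form of Rutishauser's LR iteration \cite{R_1958}, and it is classical that the accumulated factors of this iteration factorise the powers of the initial matrix \cite[Chapter 8]{W_1965}; see \cite{GP_2011} for the history. Moser and Veselov \cite{MV_1991} used such refactorisations for matrix polynomials. For a nonsingular Gramian, a single step of (\ref{intro}) is the transposition identity of \cite[Lemma 2]{VP_2022}, and it also expresses the passage from a forward to a backward Markovian model in stochastic realisation theory \cite{LP_1979,LK_1976}. Our contribution is to identify the recurrence of \cite{VP_2024} with this iteration, which removes the nested induction, and to extend the results to singular Gramians. The proofs below do not rely on any of these references.

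The rest of the paper has the following structure. Section~\ref{sec:sys} describes the systems and the recurrence. Section~\ref{sec:fact} proves the cascade factorisation. Section~\ref{sec:HS} derives the state-space formula for the norms. Section~\ref{sec:ex} gives an example with singular Gramians. Section~\ref{sec:conc} summarises the results.

\section{Finite-dimensional systems and a Lyapunov recurrence}
\label{sec:sys}

Let $A\in\mR^{n\times n}$ be Hurwitz, and let $B\in\mR^{n\times m}$, $C\in\mR^{p\times n}$ be arbitrary. The system $\rd X=AX\rd t+B\rd W$, $Z=CX$, with a standard Wiener process $W$ at the input, has the transfer function $F$ and the output spectral density $S$ given by
\begin{equation}
\label{FS}
    F:=CEB,
    \qquad
    S:=FF^\sim,
    \qquad
    E(s):=(sI_n-A)^{-1}.
\end{equation}
Here, $H^\sim(s):=H(-s)^\rT$ for any real-rational matrix function $H$. This conjugation reverses the order of factors and coincides with the complex conjugate transpose on the imaginary axis. Equalities between transfer functions are understood as identities of rational functions. With $\mN$ the set of positive integers, the Hardy-Schatten norms are defined by
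\begin{equation}
\label{HS}
    \|F\|_{2k}^{2k}
    :=
    \frac{1}{2\pi}\int_\mR \Tr\big(S(i\omega)^k\big)\rd\omega,
    \qquad k\in\mN,
\end{equation}
so that $k=1$ gives the $\cH_2$-norm. We write $\langle M,N\rangle_\rF:=\Tr(M^\rT N)$ for the Frobenius inner product of real matrices, $M^+$ for the Moore-Penrose pseudoinverse, and
\[
    \cL_A(U):=\int_0^{+\infty}\re^{tA}U\re^{tA^\rT}\rd t
\]
for the unique solution $V$ of the ALE $AV+VA^\rT+U=0$.

The factorisation is formulated in terms of matrices $\alpha_j,\beta_j,\gamma_j\in\mR^{n\times n}$ with the initial values
\begin{equation}
\label{init}
    \alpha_1=\gamma_0:=\cL_A(BB^\rT),
    \qquad
    \beta_1:=\gamma_0^+BB^\rT\gamma_0^+
\end{equation}
and the recurrence
\begin{equation}
\label{rec}
    \gamma_j:=\cL_A(U_j),
    \qquad
    \alpha_{j+1}:=\gamma_j\beta_j,
    \qquad
    \beta_{j+1}:=\gamma_j^+U_j\gamma_j^+,
    \qquad j\in\mN,
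\end{equation}
where $U_1:=\alpha_1C^\rT C\gamma_0$ and $U_j:=\alpha_j\gamma_{j-1}$ for $j\geqslant2$. In \cite[Section 6]{VP_2024}, the same recurrence is written with $\gamma_j^{-1}$ under controllability conditions which amount to
\begin{equation}
\label{good}
    \det\gamma_j\ne0,
    \qquad j\geqslant0.
\end{equation}
In that case, $\gamma_j^+=\gamma_j^{-1}$, and the two recurrences coincide. We do not assume (\ref{good}).

\section{Cascade spectral factorisation by interchanging the factors}
\label{sec:fact}

Starting from $B_0:=B$ and $C_0:=C$, define a sequence of stable systems, with $F_0=F$, by
\begin{equation}
\label{BC}
    F_j:=C_jEB_j,
    \qquad
    B_{j+1}:=\gamma_jC_j^\rT,
    \qquad
    C_{j+1}:=B_j^\rT\gamma_j^+,
    \qquad j\geqslant0.
\end{equation}
The transfer matrix $F_j$ has size $p\times m$ for even $j$ and $m\times p$ for odd $j$. The input and output matrices of these systems satisfy
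\begin{equation}
\label{roots}
    U_j=B_jB_j^\rT,
    \qquad
    \beta_j=C_j^\rT C_j,
    \qquad j\in\mN.
\end{equation}
Indeed, for $j=1$, this follows from (\ref{init}) and the symmetry of $\gamma_0$. If (\ref{roots}) holds for some $j$, then $\gamma_j$ and $\gamma_j^+$ are symmetric, and the equalities $U_{j+1}=\gamma_j\beta_j\gamma_j$ and $\beta_{j+1}=\gamma_j^+U_j\gamma_j^+$ give (\ref{roots}) for $j+1$. Therefore, $\gamma_j$ is the controllability Gramian of $(A,B_j)$ for every $j\geqslant0$, and
\begin{equation}
\label{split}
    \alpha_1C^\rT=B_1,
    \qquad
    \alpha_{j+1}=\gamma_jC_j^\rT C_j=B_{j+1}C_j,
    \qquad j\in\mN.
\end{equation}

\begin{lemma}
\label{lem:step}
If $A$ is Hurwitz, then the systems (\ref{BC}) satisfy $F_jF_j^\sim=F_{j+1}^\sim F_{j+1}$ for all $j\geqslant0$.
\end{lemma}

\begin{proof}
Put $\gamma:=\gamma_j$ and $M:=\gamma^+E\gamma$, so that $F_{j+1}=B_j^\rT MC_j^\rT$. Then
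\begin{equation}
\label{M}
    \gamma M=E\gamma,
    \qquad
    M^\sim\gamma=\gamma E^\sim.
\end{equation}
The second equality is the conjugate of the first, which is immediate if $\gamma$ is nonsingular. In general, $\gamma\gamma^+$ is the orthogonal projection onto $\im\gamma$. This is the controllable subspace of $(A,B_j)$, which is invariant under $A$ and hence under $E(s)$, so that again $\gamma\gamma^+E\gamma=E\gamma$.

The ALE for $\gamma$ can be written as
\[
    B_jB_j^\rT=(sI_n-A)\gamma+\gamma(-sI_n-A^\rT)
    =E^{-1}\gamma+\gamma(E^\sim)^{-1}.
\]
Together with (\ref{M}), this yields
\[
    EB_jB_j^\rT E^\sim
    =\gamma E^\sim+E\gamma
    =M^\sim\gamma+\gamma M
    =M^\sim B_jB_j^\rT M.
\]
It remains to multiply by $C_j$ on the left and by $C_j^\rT$ on the right.
\end{proof}

For the following theorem, we introduce the ordered products
\begin{equation}
\label{LG}
    G_k:=F_k\cdots F_1,
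    \qquad
    L_k:=\lprod_{j=1}^k(E\alpha_j)\,C^\rT
    =E\alpha_k\cdots E\alpha_1C^\rT,
    \qquad k\in\mN,
\end{equation}
where an arrow shows the direction in which the index increases.

\begin{theorem}
\label{th:fact}
Suppose $A$ is Hurwitz, $B$, $C$ are arbitrary, and $\alpha_j$, $\beta_j$ are given by (\ref{init}), (\ref{rec}). Then, for every $k\in\mN$, the systems (\ref{LG}) are related by $G_k=C_kL_k$, and the spectral density in (\ref{FS}) satisfies
\begin{equation}
\label{main}
    S^k
    =G_k^\sim G_k
    =C\rprod_{j=1}^k(\alpha_j^\rT E^\sim)\,
    \beta_k
    \lprod_{j=1}^k(E\alpha_j)\,C^\rT.
\end{equation}
\end{theorem}

\begin{proof}
Let $S_j:=F_jF_j^\sim$, so that $S_0=S$. By Lemma~\ref{lem:step} and associativity,
\begin{equation}
\label{peel}
    S_j^r=(F_{j+1}^\sim F_{j+1})^r=F_{j+1}^\sim S_{j+1}^{r-1}F_{j+1},
    \qquad j\geqslant0,\quad r\in\mN.
\end{equation}
Applying (\ref{peel}) $k$ times, we obtain
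\[
    S^k
    =F_1^\sim S_1^{k-1}F_1
    =\cdots
    =F_1^\sim\cdots F_k^\sim F_k\cdots F_1
    =G_k^\sim G_k.
\]
By (\ref{split}),
\[
    G_k=C_kE(B_kC_{k-1})\cdots E(B_2C_1)EB_1=C_kL_k.
\]
Hence, $G_k^\sim G_k=L_k^\sim\beta_kL_k$ by (\ref{roots}), which is the right-hand side of (\ref{main}).
\end{proof}

Under the condition (\ref{good}), Theorem~\ref{th:fact} is \cite[Theorem 4]{VP_2024}. In that case, (\ref{BC}) gives
\[
    C_1^\rT=\gamma_0^{-1}B,
    \qquad
    C_{j+1}^\rT=\gamma_j^{-1}\gamma_{j-1}C_{j-1}^\rT,
    \qquad j\in\mN,
\]
so the matrices $C_j^\rT$ are the square roots $\rho_j$ of $\beta_j$ introduced there, and $G_k=\rho_k^\rT L_k$ are the same spectral factors.

The two proofs differ in where the cascade is cut. In \cite{VP_2024}, its elements are $E\alpha_j$. The passage from $S^k$ to $S^{k+1}$ then takes $k+1$ transpositions, which carry a factor $E^\sim$ across the product, and an inner induction is needed to describe its intermediate positions. Here, the cut goes through the matrices $\alpha_{j+1}=B_{j+1}C_j$. As a result, the middle part of (\ref{peel}) is again a power of a spectral density, and no partially sorted product has to be described. Beyond (\ref{roots}) and (\ref{split}), the only computation is Lemma~\ref{lem:step}, which is the case $k=1$ of the theorem for the triple $(A,B_j,C_j)$.

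\section{Hardy-Schatten norms and covariance-analytic costs in state space}
\label{sec:HS}

The norm formula follows from Theorem~\ref{th:fact} by a standard Gramian calculation, as in \cite[Section 7]{VP_2024}. We include it, in the time domain, for completeness. Define matrices $P_{jk}\in\mR^{n\times n}$, $1\leqslant j\leqslant k$, by $P_{11}:=\gamma_1$ and, for $k>1$,
\begin{equation}
\label{Pjk}
    P_{jk}:=
    \begin{cases}
    \cL_A(P_{1,k-1}\alpha_k^\rT) & \text{if } j=1,\\
    \cL_A(\alpha_jP_{j-1,k}+P_{j,k-1}\alpha_k^\rT) & \text{if } 1<j<k,\\
    \cL_A(\alpha_kP_{k-1,k}+P_{k-1,k}^\rT\alpha_k^\rT) & \text{if } j=k.
    \end{cases}
\end{equation}

\begin{theorem}
\label{th:norm}
Suppose $A$ is Hurwitz and $B$, $C$ are arbitrary. Then the norms (\ref{HS}) are given by
\begin{equation}
\label{norm}
    \|F\|_{2k}^{2k}=\|G_k\|_2^2=\langle\beta_k,P_{kk}\rangle_\rF,
    \qquad k\in\mN,
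\end{equation}
with $\beta_k$ from (\ref{init}), (\ref{rec}), $G_k$ from (\ref{LG}), and $P_{kk}$ from (\ref{Pjk}).
\end{theorem}

\begin{proof}
The first equality is obtained by integrating the trace of (\ref{main}) over the imaginary axis. For the second, let $\ell_k$ be the impulse response of $L_k$, which decays exponentially, and put $\ell_0:=0$. Since $L_1=EB_1$ and $L_k=E\alpha_kL_{k-1}$ for $k>1$,
\[
    \dot\ell_k=A\ell_k+\alpha_k\ell_{k-1},
    \qquad
    \ell_k(0)=\delta_{k1}B_1,
    \qquad k\in\mN,
\]
where $\delta_{jk}$ is the Kronecker delta. Let $R_{jk}:=\int_0^{+\infty}\ell_j\ell_k^\rT\rd t$. Integration of the derivative of $\ell_j\ell_k^\rT$ over $[0,+\infty)$ gives
\[
    AR_{jk}+R_{jk}A^\rT
    +\alpha_jR_{j-1,k}+R_{j,k-1}\alpha_k^\rT
    +\delta_{j1}\delta_{k1}B_1B_1^\rT=0,
    \qquad j,k\in\mN.
\]
Since $R_{0k}=0$, $R_{kj}=R_{jk}^\rT$ and $B_1B_1^\rT=U_1$, these equations for $j\leqslant k$ are the ones which recursively define $P_{jk}$. Hence, $R_{jk}=P_{jk}$ for $1\leqslant j\leqslant k$. The impulse response of $G_k$ is $C_k\ell_k$, so the Plancherel theorem and (\ref{roots}) lead to
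\[
    \|G_k\|_2^2=\Tr(C_kP_{kk}C_k^\rT)=\langle\beta_k,P_{kk}\rangle_\rF.
    \qedhere
\]
\end{proof}

Under the condition (\ref{good}), Theorem~\ref{th:norm} is \cite[Theorem 5]{VP_2024}.

Now let $\varphi(z)=\sum_{k\geqslant1}\varphi_kz^k$ be a power series with real coefficients whose radius of convergence exceeds the squared $\cH_\infty$-norm $\|F\|_\infty^2$. On the imaginary axis, $0\leqslant\Tr(S^k)\leqslant\|F\|_\infty^{2k-2}\Tr S$, which justifies termwise integration. The covariance-analytic cost associated with $\varphi$ is therefore
\[
    \frac{1}{2\pi}\int_\mR\Tr\varphi(S(i\omega))\rd\omega
    =\sum_{k=1}^{+\infty}\varphi_k\|G_k\|_2^2
    =\sum_{k=1}^{+\infty}\varphi_k\langle\beta_k,P_{kk}\rangle_\rF.
\]
If all $\varphi_k\geqslant0$, this is the squared $\cH_2$-norm of the infinite column of systems $\sqrt{\varphi_k}\,G_k$. Thus, for such $\varphi$, the sum-of-squares representation of \cite[Section 7]{VP_2024} also holds without (\ref{good}).

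The norms themselves can already be computed without (\ref{good}) by differentiating a Riccati equation \cite[Section 8]{VP_2024}, but that method does not supply the factors $G_k$. Also, Theorems~\ref{th:fact} and~\ref{th:norm} are exact identities. Since the pseudoinverse is discontinuous where the rank changes, they make no claim about the numerical conditioning of (\ref{rec}).

\section{An example with singular Gramians}
\label{sec:ex}

The condition (\ref{good}) can fail for a controllable and observable system. Consider
\[
    A=\begin{bmatrix}-1&0\\0&-2\end{bmatrix},
    \qquad
    B=\begin{bmatrix}1\\1\end{bmatrix},
    \qquad
    C=\begin{bmatrix}-2&3\end{bmatrix},
\]
which is a minimal realisation of $F(s)=\frac{s-1}{(s+1)(s+2)}$, with $S(s)=\frac{1}{4-s^2}$. In this case,
\[
    \gamma_0=\begin{bmatrix}1/2&1/3\\1/3&1/4\end{bmatrix},
    \quad
    B_1=\begin{bmatrix}0\\1/12\end{bmatrix},
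    \quad
    C_1=\begin{bmatrix}-6&12\end{bmatrix},
    \quad
    \gamma_1=\begin{bmatrix}0&0\\0&1/576\end{bmatrix}.
\]
Since $\gamma_1$ is singular, the recurrence with ordinary inverses does not define $\beta_2$. The recurrence (\ref{BC}) continues, and, with $b_j:=4^{-j}/3$, gives
\[
    B_j=\begin{bmatrix}0\\b_j\end{bmatrix},
    \qquad
    C_j=\begin{bmatrix}0&1/b_j\end{bmatrix},
    \qquad
    \gamma_j=\diag(0,b_j^2/4),
    \qquad j\geqslant2.
\]
Hence, $F_j(s)=(s+2)^{-1}$ for all $j\in\mN$, and $G_k(s)=(s+2)^{-k}$ is indeed a spectral factor of $S(s)^k=(4-s^2)^{-k}$. The first equality in (\ref{norm}) yields
\[
    \|F\|_{2k}^{2k}
    =\int_0^{+\infty}\Big(\frac{t^{k-1}\re^{-2t}}{(k-1)!}\Big)^2\rd t
    =\binom{2k-2}{k-1}4^{1-2k},
    \qquad k\in\mN.
\]
For $k=2$, this equals $1/32$. The second equality in (\ref{norm}) gives the same value, since $\beta_2=\diag(0,2304)$ and $P_{22}=\diag(0,1/73728)$.

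\section{Conclusion}
\label{sec:conc}

For strictly proper finite-dimensional systems with a Hurwitz dynamics matrix, we have identified the Lyapunov recurrence of Vladimirov and Petersen with a Cholesky-type iteration on rational spectral densities. Their Wick-like ordering theorem then follows from its first-power case by moving brackets, and the formula for the Hardy-Schatten norms follows by integration. With pseudoinverses in the recurrence, both results hold for arbitrary input and output matrices.

\end{document}
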